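\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
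\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\title{Near-tight Read--Memory Trade-offs for Computing\\ ACCORD Networks from Read-only Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $n$ observations of $p$ variables and a memory of size $s$ per node, one gradient step of the partial correlation solver HP-ACCORD moves about $(np)^2/s$ numbers. We ask how far this can be reduced by an arbitrary algorithm with $s$ bits of memory, adaptive random access to read-only data, and write-only output. We consider Gaussian models with bounded spectrum whose nonzero partial correlations have magnitude at least $\rho$, in the range $\rho^{-2}\log p\lesssim n\le p$ and $p\log p\lesssim s\lesssim p/(\rho^2\log p)$. We construct such a model on which ACCORD selects the correct graph, yet computing the estimate to a logarithmic factor below its statistical error takes at least a constant times $np^2/(\rho^2s\log p)$ reads. This bound is attained within a factor $O(\log^4p)$ whenever ACCORD selects the correct graph. When $n\rho^2$ is polylogarithmic, we also bound every method that only recovers the graph. It needs $(np)^2/s$ reads if it prints adjacency lists, which is optimal, and $(np)^{3/2}/\sqrt{s}$ reads if it prints the edges in any order. These last two statements hold up to polylogarithmic factors in the bounds and in the upper limit on $s$.
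\end{abstract}

\section{Introduction}\label{sec:intro}

A multi-omic study profiles several molecular layers in the same patients, and the number of variables $p$ can be hundreds of times the number of patients $n$. Partial correlations distinguish a direct association between two molecules from one induced by their regulators. The price is that each edge depends, in principle, on every other variable. Once the data outgrow the fast memory of a processor, this dependence is paid for by moving data.

Lee et al.\ \cite{lee} introduced ACCORD, a convex $\ell_1$-penalized estimator of a row-rescaled precision matrix. They proved that it is consistent and that a forward-backward splitting algorithm, ACCORD-FBS, converges to it linearly. Their implementation, HP-ACCORD, processed 285,358 variables from 365 liver tumors. It rests on a one-dimensional, communication-avoiding matrix multiplication \cite{koan16,koan18}. In the version suited to $n\ll p$, each of $P$ nodes holds $s\approx np/P$ numbers, and an operand with $np$ entries visits every node. A gradient step therefore moves about $(np)^2/s$ numbers.

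It is not obvious that this cost belongs to the problem. The gradient has $p^2$ entries, almost all of which are discarded at once. Another solver might avoid forming them, by subsampling, by sketching, by following promising variables, or by Newton steps \cite{ssn}. Another estimator might avoid them altogether.

We show that the cost is unavoidable, up to logarithms, in the following setting. The data are read-only, the output is write-only, and the memory holds at least a multiple of $p\log p$ bits but is too small for the largest networks in the model class. The algorithm may read any entry at any time and compute anything between reads. The models are Gaussian, with bounded spectrum and nonzero partial correlations of magnitude at least $\rho$. Write $N=np$ and $\nu=n\rho^2$, and suppose that $n\le p$ and $\nu\gtrsim\log p$. A condition of the latter kind is necessary for graph recovery \cite{wwr}. Omitting powers of $\log p$, our results are as follows.
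\begin{enumerate}
\item Computing the ACCORD estimate, or its bias-corrected refit, to a logarithmic factor below the statistical error of ACCORD can require $N^2/(\nu s)$ reads, in whatever order the entries are printed (Theorem~\ref{thm:estimate}). This many reads suffice whenever ACCORD selects the true graph (Theorem~\ref{thm:upper}). Thus the cost $N^2/s$ can be improved by the oversampling factor $\nu$, and by no more.
\item If $\nu$ is polylogarithmic, then every method that recovers the graph and prints its adjacency lists needs $N^2/s$ reads, and this is attained. If the edges may be printed in any order, at least $N^{3/2}/\sqrt{s}$ reads are needed (Theorem~\ref{thm:graph}). We do not know whether this last bound is tight.
\end{enumerate}
The lower bounds use no complexity conjecture and no restriction on the arithmetic.

Section~\ref{sec:challenges} reviews earlier lower bounds and the obstacles to applying them here. Section~\ref{sec:alg} defines the cost model and gives the algorithms. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Materials.

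\section{Challenges}\label{sec:challenges}

Communication-avoiding algorithms are usually justified by the bound of Hong and Kung \cite{hongkung} and its extensions \cite{itt,bdhs,koan16}. These fix a collection of scalar products and bound the traffic of every schedule that evaluates them. They do not constrain an algorithm that evaluates something else.

Information-theoretic memory bounds allow arbitrary arithmetic but restrict access to the data. Following Shamir \cite{shamir}, Dagan and Shamir \cite{ds} proved that finding one correlated pair of Gaussian variables requires the product of sample size, memory and number of passes to be at least $p^2/\rho^2$, up to logarithms. Their theorem assumes $\rho\lesssim p^{-3}$, hence $n\gg p$. It also assumes sequential passes, and their Remark~2 sets random access aside. The recent multi-pass bounds of Garg et al.\ \cite{garg}, which cover sparse principal components with constant signal strength, also concern sequential passes.

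Random access can be handled for problems with long outputs by the method of Borodin and Cook \cite{bc}, which we use. One cuts the computation into stages. One then shows that a stage started from a fixed state is so unlikely to produce much correct output that a union bound over all $2^s$ states succeeds. Abrahamson \cite{abr} applied this to exact matrix products over finite sets, through the ranks of submatrices. Dinur \cite{dinur} applied it to finding many exact collisions, by a count similar to the one behind our exponent $3/2$.

Two difficulties arise for statistical networks. First, ACCORD is a nonlinear function of the data, and it is only needed approximately. We isolate the part of an edge weight that adjusts for the other neighbors. This part is linear in a block of independent Gaussian variables. On an expander, a constant fraction of its singular values survive the deletion of any sufficiently small constant fraction of the data.

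Second, a method that only reports edges need not compute any particular statistic, and every entry it reads carries weak evidence about many edges. We need a bound of order $e^{-s}$ on the probability that such evidence identifies $s$ edges. Lemma~\ref{lem:local} supplies it. It shows that, on our hard models, all but $2s$ of the edges printed in a stage join two variables of which about $\rho^{-2}/\log^2p$ entries each were read \emph{in that stage}. The classical bounds assume this kind of locality, whereas here it is a consequence of correctness.

\section{ACCORD under a Memory Budget}\label{sec:alg}

\subsection{Models and estimator}

Fix $M\ge2$ and let $0<\rho<1$. Let $\mathcal G(p,\rho)$ be the set of $p\times p$ precision matrices $\bTheta$ with eigenvalues in $[1/M,M]$ such that every nonzero entry satisfies $|\theta_{ij}|\ge\rho\sqrt{\theta_{ii}\theta_{jj}}$. A row has Euclidean norm at most $M$, so it has at most $M^4/\rho^2$ nonzero entries. The rows of $\bX\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\bSigma)$ vectors with $\bSigma=\bTheta^{-1}$, and $\bS=\bX^T\bX/n$.

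The ACCORD estimator of $\bOmega^*=\bTheta_D^{-1/2}\bTheta$ is
\begin{equation}\label{eq:accord}
\hat\bOmega=\argmin_{\bOmega\in\mathbb R^{p\times p}}\Big\{-\log\det\bOmega_D+\tfrac12\tr(\bOmega^T\bOmega\bS)+\lambda\|\bOmega\|_1\Big\}.
\end{equation}
Here the subscript $D$ denotes the diagonal part, which must be positive, and $\|\cdot\|_1$ is the entrywise norm. The minimizer is almost surely unique \cite[Theorem 3.2]{lee}. For $\phi\in[0,1]$, the refit $\hat\bOmega^\phi$ minimizes the same objective with penalty $\phi\lambda$ over matrices supported on $\supp\hat\bOmega$. In particular, $\hat\bOmega^1=\hat\bOmega$. Throughout,
\[
\ell=\log p,\qquad N=np,\qquad \nu=n\rho^2,\qquad \lambda=\lambda_*\sqrt{\ell/n},
\]
where $\lambda_*$ is any constant that is sufficiently large in terms of $M$.

\subsection{Cost model}

An \emph{$(s,T)$-algorithm} has a state in $\{0,1\}^s$ and runs for $T$ steps. At each step it chooses an entry of $\bX$ according to its state and reads that entry exactly. Using the state and the value read, it then moves to a new state and may append a string to an output tape, which it cannot read. Its rules are arbitrary measurable maps. They may depend on the parameters, on the step number, and on a random seed independent of $\bX$.

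An algorithm prints a matrix by printing triples $(i,j,\text{value})$ in any order, with each position used at most once and omitted positions set to zero. It prints \emph{adjacency lists} if it prints the neighbor lists of the $p$ variables one after another, in an order that may depend on the data.

The model includes any number of nodes that share only the input file, since they can be run in sequence. Then $s$ is the memory of one node and $T$ is the total number of reads. If the nodes exchange messages, $s$ must count their combined memory.

\begin{assumption}\label{assm}
For a constant $C_1$ that is sufficiently large in terms of $M$ and $\lambda_*$,
\[
C_1\ell/\rho^2\le n\le p\qquad\text{and}\qquad s\ge C_1p\ell .
\]
Moreover, $p$ exceeds a constant depending on $M$, $\lambda_*$ and $C_1$.
\end{assumption}

In the theorems, $c$ and $C$ are positive constants depending only on $M$, $\lambda_*$ and $C_1$. ``With high probability'' means with probability $1-O(1/p)$.

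\subsection{Panel implementation}

Problem \eqref{eq:accord} separates over the rows of $\bOmega$. Take a panel $R$ of about $s/(n\ell)$ rows. One sweep over $\bX$ forms $\bOmega_R\bX^T$. A second sweep forms the gradient $(\bOmega_R\bX^T)\bX/n$ one column at a time, and thresholds each column immediately. This is the two-step product of \cite{lee}, carried out for one panel at a time.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{assm} hold and put $N_0=p\lceil C_1\ell/\rho^2\rceil$. There are $(s,T)$-algorithms that do the following with high probability, for every $\bTheta\in\mathcal G(p,\rho)$.
\begin{enumerate}[label=(\alph*)]
\item Print $\hat\bOmega$ with Frobenius error at most $p^{-2}$, using $T\le C\ell N(1+\ell N/s)$.
\item Print the adjacency lists of the true graph, using $T\le C\ell N_0(1+\ell N_0/s)$.
\item Given $\phi\in[0,1]$, print a matrix that is within Frobenius distance $p^{-2}$ of $\hat\bOmega^\phi$ whenever $\supp\hat\bOmega=\supp\bTheta$, using $T\le C\ell N(1+\ell N_0/s)$.
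\end{enumerate}
\end{theorem}

\begin{remark}
The algorithm in (a) is ACCORD-FBS with the constant step size $1/(2M)$. That proximal gradient methods converge quickly and can keep their iterates sparse under restricted eigenvalue bounds is due to \cite{anw,xz}. Part (b) uses firm thresholding \cite{gb}, the proximal map of the minimax concave penalty \cite{mcp}. The role of Theorem~\ref{thm:upper} is to show how sharp the lower bounds are.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Computing the estimate}

\begin{theorem}\label{thm:estimate}
Let Assumption~\ref{assm} hold and suppose that $s\le cN/(\nu\ell)$. There is $\bTheta\in\mathcal G(p,\rho)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item With high probability, $\supp\hat\bOmega=\supp\bTheta$.
\item Let $\phi\in[0,1]$. If an $(s,T)$-algorithm prints, with probability at least $2/3$, a matrix $\bar\bOmega$ with
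\[
\|\bar\bOmega-\hat\bOmega^\phi\|_F\le\frac{c}{\ell}\sqrt{\frac p\nu},
\qquad\text{then}\qquad
T\ge\frac{c\,N^2}{\nu\,\ell\,s}=\frac{c\,np^2}{\rho^2s\log p}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In this range of $s$, Theorem~\ref{thm:upper}(c) gives $T\le C\ell^3N^2/(\nu s)$, so the bounds differ by a factor $O(\ell^4)$. On the hard model, $\|\hat\bOmega-\bOmega^*\|_F$ is of order $\sqrt{p/\nu}$; see the proof of Lemma~\ref{lem:expand}. The required numerical accuracy is thus only a factor $O(\ell)$ finer than the statistical error. Since a single $\bTheta$ is used, the lower bound holds even for an algorithm that knows the true model.
\end{remark}

\begin{remark}
The theorem separates partial from marginal correlations. All of $\bS$ can be printed to inverse polynomial accuracy with $O(np^2\sqrt{\ell/s})$ reads, by accumulating square tiles of side about $\sqrt{s/\ell}$. The lower bound exceeds this by a factor of order $n/(\nu\ell^{3/2}\sqrt s)$. For example, if $n=p^{3/4}$ and both $\nu$ and $s/p$ are polylogarithmic, the factor is $p^{1/4-o(1)}$.
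\end{remark}

\subsection{Edge selection}

The next result makes no reference to ACCORD or to edge weights.

\begin{theorem}\label{thm:graph}
Let Assumption~\ref{assm} hold and suppose that $s\le cN/(\nu^2\ell)$. Suppose an $(s,T)$-algorithm prints exactly the edges of the graph of $\bTheta$ with probability at least $2/3$, for every $\bTheta\in\mathcal G(p,\rho)$.
\begin{enumerate}[label=(\alph*)]
\item If it prints adjacency lists, then $T\ge cN^2/(\nu^3\ell^3s)$.
\item Whatever the order of its output, $T\ge cN^{3/2}/(\nu^2\ell^{5/2}\sqrt s)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\nu$ is polylogarithmic. Then (a) matches Theorem~\ref{thm:upper}(b) up to a polylogarithmic factor. If also $n$ is at least a fixed positive power of $p$, then (b) shows that a method using $N\ell^{O(1)}$ reads needs $N/\ell^{O(1)}$ bits of memory. Up to logarithms, that is enough to store the whole data set.
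\end{remark}

\section{Discussion}\label{sec:disc}

For small cohorts, the one-dimensional multiplication behind HP-ACCORD is optimal in a wider sense than its design suggests. When $n$ is within logarithms of the smallest sample size that permits recovery, its cost $N^2/s$ cannot be reduced by more than logarithms in our model and range of $s$. This applies to every solver for the ACCORD estimate, and to every estimator that prints adjacency lists.

The results have three limits. First, they concern memory smaller than the network. The hard graphs have degree of order $1/(\rho^2\ell)$ in Theorem~\ref{thm:estimate} and $1/(\rho^2\nu\ell)$ in Theorem~\ref{thm:graph}. The stage argument gives nothing superlinear once the answer fits in memory, so it does not settle the single-edge question of \cite{ds}. Second, all writable storage is charged to $s$. We therefore do not bound message traffic in a cluster whose combined memory holds the data. Third, the bounds are asymptotic, and we draw no numerical conclusion about the liver cancer data of \cite{lee}.

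Two questions remain open. One is the correct exponent for unordered edge lists. The other is whether additional observations can reduce the cost of graph recovery, since Theorem~\ref{thm:graph} weakens as $\nu$ grows.

\clearpage
\appendix
\begin{center}\Large Supplementary Materials\end{center}

\section{Proofs}

An unmarked norm is Euclidean for vectors and spectral for matrices. We use Gaussian, chi-squared and binomial tail bounds freely, with union bounds over polynomially many events. We also use the following fact \cite[Theorem II.13]{dsz}. The largest singular value of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$. For $a\ge b$, the smallest falls below $\sqrt a-\sqrt b-x$ with probability at most $e^{-x^2/2}$. In particular, if $n/(k\ell)$ exceeds an absolute constant, then with high probability
\begin{equation}\label{eq:rip}
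(2M)^{-1}\bI\preceq\bS_{WW}\preceq2M\bI\quad\text{for all $W\subset[p]$ with $|W|\le k$.}
\end{equation}
Lemmas~\ref{lem:contract}--\ref{lem:expand} are proved in Section~\ref{sec:technical}.

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a row $i$, and let $V\ni i$ be the support of row $i$ of $\bTheta$. Put $\tau=1/(2M)$, $\mu=1/(4M^2)$ and $D=16M^3$. Constants $C_M$ depend only on $M$.

\begin{lemma}\label{lem:contract}
Let $\Psi:\mathbb R^p\to\mathbb R^p$ act coordinatewise by $(1+\mu/2)$-Lipschitz functions, which vanish on $[-\kappa,\kappa]$ for coordinates outside $V$. Put $\Phi(\omega)=\Psi(\omega-\tau\bS\omega)$ and $k_0=\lceil16D^2/\kappa^2\rceil$. Suppose \eqref{eq:rip} holds with $k=|V|+4k_0$. Suppose also that some $\omega^\circ$ supported on $V$ satisfies
\[
\tau|(\bS\omega^\circ)_j|\le\kappa/2\quad(j\notin V),\qquad\|\Phi(\omega^\circ)-\omega^\circ\|\le\mu D/4 .
\]
Let $\mathcal K$ be the set of $\omega$ with $\|\omega-\omega^\circ\|\le D$ and at most $k_0$ nonzero entries outside $V$. Then $\Phi$ has a unique fixed point $\omega^\infty$ in $\mathcal K$. If $\omega^{(0)}\in\mathcal K$ and $\omega^{(t+1)}=\Psi(\omega^{(t)}-\tau\bS\omega^{(t)}+\zeta_t)$ with $\|\zeta_t\|\le\epsilon\le\mu D/8$, then all iterates lie in $\mathcal K$, and
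\[
\|\omega^{(t)}-\omega^\infty\|\le2D(1-\mu/2)^t+4\epsilon/\mu .
\]
\end{lemma}

\paragraph{Part (a).}
Let $\Psi$ be the proximal map of $\tau(-\log\omega_i+\lambda\|\omega\|_1)$, so that $\kappa=\tau\lambda$. Let $\omega^\circ$ be row $i$ of $\bOmega^*$. Then $\bSigma\omega^\circ=e_i/\omega_i^\circ$, and $\bX\omega^\circ$ has standard normal entries. Bernstein's inequality gives, with high probability for all rows,
\[
\|(\bS-\bSigma)\omega^\circ\|_\infty\le C_M\sqrt{\ell/n}\le\lambda/2 .
\]
Hence $-\log\omega_i+\lambda\|\omega\|_1$ has a subgradient $g$ at $\omega^\circ$ such that $g+\bS\omega^\circ$ vanishes outside $V$ and is at most $3\lambda/2$ in magnitude on $V$. We have $\omega^\circ=\Psi(\omega^\circ+\tau g)$, and $\lambda\le\rho$ by Assumption~\ref{assm}. Therefore
\[
\|\Phi(\omega^\circ)-\omega^\circ\|\le\tfrac32\tau\lambda M^2/\rho\le M=\mu D/4 .
\]
Also $|V|+4k_0\le C_M/\lambda^2=C_Mn/(\lambda_*^2\ell)$, so \eqref{eq:rip} holds for large $\lambda_*$. Since $\|\omega^\circ\|^2\le M$, the starting point $e_i$ lies in $\mathcal K$. A fixed point of $\Phi$ satisfies the optimality condition for row $i$ of \eqref{eq:accord}. Thus $C\ell$ iterations with $\epsilon=p^{-4}$ give that row within $p^{-3}$, and every iterate has at most $n$ nonzero entries.

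For a panel of $a$ rows, the two sweeps use $2N$ reads per iteration and store $O(an)$ numbers and indices. We store each surviving coordinate through its argument under $\Psi$, so that all rounding errors are part of $\zeta_t$. With high probability all numbers are polynomially bounded in $p$. Then $C\ell$ bits per number ensure $\|\zeta_t\|\le p^{-4}$. The algorithm gives up if its storage overflows. We may take $a=\lfloor s/(Cn\ell)\rfloor$, which is at least one for large $C_1$. Multiplying $C\ell N$ by the number $\lceil p/a\rceil$ of panels proves (a).

\paragraph{Part (b).}
Use only the first $n_0=\lceil C_1\ell/\rho^2\rceil$ observations. Let $b$ and $\sigma^2$ be the coefficients and the residual variance in the population regression of variable $i$ on $V\setminus\{i\}$. Let $\hat b$ be the least squares coefficients and $\hat\sigma^2$ the mean squared residual. Put $\omega^\circ=(1,-\hat b)/\hat\sigma$ on $V$ and zero elsewhere, so that $(\bS\omega^\circ)_V=e_i/\omega_i^\circ$.

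The regression noise is independent of all variables other than $i$. Conditioning on those variables and using \eqref{eq:rip} gives, with high probability,
\[
\tfrac12\le\hat\sigma/\sigma\le2,\qquad
\|\hat b-b\|_\infty/\sigma+\max_{j\notin V}|(\bS\omega^\circ)_j|\le C_M\sqrt{\ell/n_0}\le C_M\rho/\sqrt{C_1}.
\]
Since $|b_j|/\sigma\ge\rho/\sqrt M$, we get $|\omega_j^\circ|\ge\kappa':=\rho/(4\sqrt M)$ on $V\setminus\{i\}$.

Put $\kappa=\mu\kappa'/4$. On coordinate $i$, let $\Psi$ be the proximal map of $-\tau\log$. On the other coordinates, let it be zero on $[-\kappa,\kappa]$, the identity outside $(-\kappa',\kappa')$, and affine in between. Its slope is at most $(1-\mu/4)^{-1}\le1+\mu/2$, and $\Phi(\omega^\circ)=\omega^\circ$. We have $|V|+4k_0\le C_M/\rho^2$ and $\|\omega^\circ\|^2\le2M$. So for large $C_1$, Lemma~\ref{lem:contract} applies with starting point $e_i$ and $\omega^\infty=\omega^\circ$. After $C\ell$ iterations, the neighbors of $i$ are the other coordinates that exceed $\kappa'/2$ in magnitude. The cost is that of (a) with $n_0$ in place of $n$.

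\paragraph{Part (c).}
After (b) has found the supports $V$ for a panel, run forward-backward splitting on $\mathbb R^V$ for each row, with step $\tau$, penalty $\phi\lambda$ and all $n$ observations. By \eqref{eq:rip}, this is a $(1-\mu)$-contraction. Its fixed point satisfies $\omega^T\bS\omega+\phi\lambda\|\omega\|_1=1$, so it has norm at most $\sqrt{2M}$. It equals the corresponding row of $\hat\bOmega^\phi$ when $\supp\hat\bOmega=\supp\bTheta$.

An iteration visits the observations in turn and reads each one twice. The first reading forms its inner products with the rows of the panel. The second updates the gradients on the supports. This needs $O(|V|)=O(n_0)$ numbers per row, so the panels of (b) still fit. Each panel costs at most $C\ell N$ reads. \qed

\subsection{The hard models}

We write the proofs for $p=2m$ with $m$ even. Other values of $p$ are handled by adding at most three isolated standard normal variables. Let $C_2$ be a large constant, and let $d$ satisfy
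\begin{equation}\label{eq:d}
d\ge C_2\ell,\qquad\delta:=d\rho^2\le1/(C_2\ell).
\end{equation}
Put $\pi=d/m$. Assumption~\ref{assm} gives $\pi\le2/\ell^2$. From now on, constants written $C$ do not depend on $C_1$ or $C_2$.

Let $\bB\in\mathbb R^{m\times m}$ have independent entries, equal to $\rho$ or $-\rho$ with probability $\pi/2$ each and to zero otherwise. Let $\bA$ be the indicator matrix of its support. Split the variables into two layers $(Y,Z)$ of size $m$, with precision matrix
\[
\bTheta=\begin{pmatrix}\bI&-\bB\\-\bB^T&\bI\end{pmatrix}.
\]
If $\|\bB\|<1$, this means that
\begin{equation}\label{eq:law}
Y\sim\mathcal N\big(0,(\bI-\bB\bB^T)^{-1}\big),\qquad Z\mid Y\sim\mathcal N(\bB^TY,\bI).
\end{equation}
The same holds with the layers exchanged and $\bB$ transposed. Write $\bX=(\bY,\bZ)$, with columns $Y_i,Z_j\in\mathbb R^n$. Let $S_i$ be the support of row $i$ of $\bB$, regarded also as a set of $Z$-variables. Let $J_1,J_2$ be the two halves of $[m]$.

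\begin{lemma}\label{lem:regular}
There is an absolute constant $C_0$ such that, for large $C_2$ and with probability at least $0.9$, both $\bB$ and $\bB^T$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $i$, $|S_i|\le2d$, $|S_i\cap J_1|\ge d/4$ and $|S_i\cap J_2|\ge d/4$.
\item $\|\bB\|\le C_0\sqrt\delta$ and $\|\bA-\pi\mathbf 1\mathbf 1^T\|\le C_0\sqrt d$.
\item For each $i$, let $S=S_i$, let $z=\sign(\bB_{iS})$, and let $U$ be the set of variables other than $Y_i$ and its neighbors. Then
\[
\|\bTheta_{UU}^{-1}\bTheta_{US}z\|_\infty\le\tfrac12,\qquad
\|\bTheta_{SU}\bTheta_{UU}^{-1}\bTheta_{US}z\|_\infty\le\tfrac12 .
\]
\end{enumerate}
\end{lemma}

Call such a matrix $\bB$ \emph{regular}. Then $\|\bB\|\le1/2$, so $\bTheta\in\mathcal G(p,\rho)$. By (ii), for a nonnegative vector $f$ and a set $W\subset[m]$,
\begin{equation}\label{eq:mix}
\sum_if_i|S_i\cap W|\le\pi\|f\|_1|W|+C_0\sqrt{d|W|}\,\|f\| .
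\end{equation}
For an edge $e=(i,j)\in\supp\bB$, let $\hat\omega_e^\phi$ be the entry of $\hat\bOmega^\phi$ in row $Y_i$ and column $Z_j$. Define
\begin{equation}\label{eq:proxy}
\omega_e^\dagger=-B_{ij}+\phi\lambda\sign(B_{ij})-\frac1nZ_j^T\Big(Y_i-\sum_kB_{ik}Z_k\Big).
\end{equation}

\begin{lemma}\label{lem:expand}
Let $\bB$ be regular. With high probability, $\supp\hat\bOmega=\supp\bTheta$ and, for all $\phi\in[0,1]$,
\[
\min_e|\hat\omega_e^\phi|\ge\frac\rho4,\qquad
\sum_e(\hat\omega_e^\phi-\omega_e^\dagger)^2\le C\Big(\frac1{C_1}+\frac1{C_2}\Big)\frac{md\delta}n .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:estimate}}

Take $d=1/(C_2\ell\rho^2)$. The hypothesis on $s$ reads $s\le cC_2pd$. Since $s\ge p\ell$, a small enough $c$ ensures \eqref{eq:d} and $md\ge32s$. Fix a regular $\bB$. Part (a) follows from Lemma~\ref{lem:expand}.

\subsubsection{Reduction to a linear map}

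Let $E_1$ be the set of edges $(i,j)$ with $j\in J_1$, so that $|E_1|\ge md/4$. Condition on the seed, on $\bY$ and on $\bZ_{J_1}$. Each $Z$-variable has variance at least one, the $Z$-layer has covariance $\bI+O(\delta)$, and $d/n=\delta/\nu$. Hence, with high probability, for all $i$ and all $j\in J_1$,
\begin{equation}\label{eq:typical}
\|\bZ_{S_i\cap J_1}\|^2\le2n,\qquad\#\{t:|Z_{tj}|\ge1/2\}\ge n/2 .
\end{equation}
Assume this. By \eqref{eq:law}, $\bXi=(\bZ-\bY\bB)_{J_2}$ has conditionally independent standard normal entries. By \eqref{eq:proxy}, the vector $(\omega_e^\dagger)_{e\in E_1}$ is a constant plus $\bH\operatorname{vec}(\bXi)$, where
\[
H_{(i,j),(t,k)}=Z_{tj}B_{ik}/n,\qquad t\in[n],\ k\in J_2 .
\]
Regard $x\in\mathbb R^{E_1}$ as a sparse $m\times m$ matrix. Then $\bH^Tx$ is the vectorization of $\bZ x^T\bB_{\cdot J_2}/n$, and $\|\bZ x^T\|_F^2\le2n\|x\|_F^2$ by \eqref{eq:typical}. Thus
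\begin{equation}\label{eq:op}
\|\bH\|^2\le2C_0^2\delta/n .
\end{equation}

\subsubsection{The accuracy of one stage}

Cut the computation into stages of $h=\lfloor nm/64\rfloor$ steps, the last possibly shorter. Fix a stage and a state in $\{0,1\}^s$, and run that stage from that state. Condition further on the values it reads. This determines the set $F\subset E_1$ of positions it prints and their values $\bar\omega_e$; if a position is repeated, keep its first value. The unread entries of $\bXi$ are still independent standard normal variables.

Suppose that $K=|F|\ge s$. Let $W$ be the set of columns in $J_2$ of which more than $n/4$ entries were read, so $|W|\le m/16$. Let $f_i\le2d$ be the number of elements of $F$ in row $i$. Then $\|f\|_1=K$ and $\|f\|^2\le2dK$. Since $K\ge p\ell$, inequality \eqref{eq:mix} gives, for large $p$,
\[
\sum_if_i|S_i\cap W|\le Kd/16+C_0d\sqrt{Km/8}\le Kd/8 .
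\]
It follows that $\sum_if_i|(S_i\cap J_2)\setminus W|\ge Kd/8$. Let $(i,j)\in F$ and $k\in(S_i\cap J_2)\setminus W$. By \eqref{eq:typical}, at least $n/4$ unread positions $(t,k)$ have $|Z_{tj}|\ge1/2$. They contribute at least $\rho^2/(16n)$ to the conditional variance of $\omega_{(i,j)}^\dagger$.

The conditional covariance matrix of $(\omega_e^\dagger)_{e\in F}$ therefore has trace at least $K\delta/(128n)$. Its norm is at most $2C_0^2\delta/n$ by \eqref{eq:op}. So at least $K/(512C_0^2)$ of its eigenvalues are at least $\delta/(256n)$.

A Gaussian vector $g$ with any mean and covariance eigenvalues $\sigma_l^2$ satisfies $\E e^{-x\|g\|^2}\le\prod_l(1+2x\sigma_l^2)^{-1/2}$ for $x>0$. Markov's inequality with $x=n/(\eta\delta)$ gives
\begin{equation}\label{eq:ball}
\Pr\Big(\sum_{e\in F}(\bar\omega_e-\omega_e^\dagger)^2\le\frac{\eta K\delta}n\Big)
\le e^K\Big(1+\frac1{128\eta}\Big)^{-K/(1024C_0^2)}\le e^{-s},
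\end{equation}
for a small enough absolute constant $\eta\in(0,1)$.

\subsubsection{Counting the stages}

Suppose there are at most $md/(16s)$ stages. Take a union bound in \eqref{eq:ball} over the stages and their $2^s$ possible initial states. Except with probability $p^2(2/e)^s$, every stage of the actual run that prints $K\ge s$ positions of $E_1$ has squared distance more than $\eta K\delta/n$ from $\omega^\dagger$ on those positions.

Put $\Delta=\eta md\delta/n=\eta p/(2C_2^2\ell^2\nu)$. Choose $C_1$ and $C_2$ so that the sum in Lemma~\ref{lem:expand} is at most $\Delta/64$. Then choose $c$ so that the squared tolerance in the theorem is at most $\Delta/64$. With positive probability, the algorithm succeeds and all the events above occur. On such an outcome,
\begin{equation}\label{eq:total}
\sum_{e\in E_1}(\bar\omega_e-\omega_e^\dagger)^2\le\Delta/16 .
\end{equation}
An omitted edge adds at least $\rho^2/16$ to $\|\bar\bOmega-\hat\bOmega^\phi\|_F^2$. So at most $\Delta/(4\rho^2)\le md/8$ edges are omitted, and at least $md/8$ positions of $E_1$ are printed. The stages that print fewer than $s$ of them account for at most $md/16$. The other stages print at least $md/16$, and so contribute more than $\Delta/16$ to \eqref{eq:total}. This is a contradiction.

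Hence $\lceil T/h\rceil>md/(16s)\ge2$, and $T\ge hmd/(32s)\ge cN^2/(\nu\ell s)$. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}

Now take
\[
d=\frac1{C_2\nu\ell\rho^2},\qquad r=\Big\lfloor\frac1{C_2\ell^2\rho^2}\Big\rfloor .
\]
Again $s\le cC_2pd$, so a small $c$ ensures \eqref{eq:d} and $md\ge32s$. Since $\nu\ge\ell$, we also have $r\ge\lfloor d\rfloor\ge1$. In this proof $\bB$ is random.

Let $\mathcal E$ be the event that, for every $j$, each submatrix of $\bY$ with at most $r$ rows and with columns $\{i:B_{ij}\ne0\}$ has squared norm at most $C(r\ell+d)$. For regular $\bB$, this holds with high probability. Indeed, apply the singular value bound with $x^2=2(r+2)\ell$ to each of the at most $mn^r$ submatrices with exactly $r$ rows.

\subsubsection{Printed edges must have been read}

\begin{lemma}\label{lem:local}
Consider a deterministic rule that reads entries of $\bX$ adaptively, and then either abstains or returns a set $F\subset[m]^2$ of $s$ pairs. Suppose that, for each $(i,j)\in F$, it has read at most $r$ distinct entries of $Z_j$. Then
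\[
\Pr(\text{$\bB$ is regular, $\mathcal E$ holds, and a set $F\subset\supp\bB$ is returned})\le e^{-s}.
\]
\end{lemma}

\begin{proof}
We compare the model with the one in which the returned edges are deleted. Deleting entries can increase the spectral norm, so we first extend \eqref{eq:law} to all matrices. Let $\bar\bB$ be the Frobenius projection of $\bB$ onto the convex set of matrices of spectral norm at most $C_0\sqrt\delta$. Let $P_{\bB}$ be the law of $n$ independent observations with
\[
Y\sim\mathcal N\big(0,(\bI-\bar\bB\bar\bB^T)^{-1}\big),\qquad Z\mid Y\sim\mathcal N(\bB^TY,\bI).
\]
For regular $\bB$ this is the true law.

Fix $F$, and a regular $\bB$ with $F\subset\supp\bB$. Let $\bB'$ be $\bB$ with its entries in $F$ set to zero. Let $\mathcal R_F$ be the event that the rule returns $F$. The event $\mathcal R_F\cap\mathcal E$, with $\mathcal E$ defined from $\bB$, depends only on $\bY$ and on the entries of $\bZ$ that are read. The likelihood ratio of $P_{\bB}$ to $P_{\bB'}$ for this information factors as $L_YL_Z$. Write $\E'$ for expectation under $P_{\bB'}$.

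\emph{The first layer.} Its precision matrices under the two laws are $\bK=\bI-\bB\bB^T$ and $\bK'=\bI-\bar\bB'\bar\bB'^T$. Projection is a contraction, so $\|\bB-\bar\bB'\|_F\le\rho\sqrt s$. Hence $\|\bK-\bK'\|_F\le2C_0\rho\sqrt{\delta s}$. Let $1+x_l$ be the eigenvalues of $\bK'^{-1}\bK$. Then $|x_l|\le C\delta\le1/(2\ell)$ and $\sum_lx_l^2\le C\delta\rho^2s$. Gaussian integration, together with $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, gives
\[
\log\E'L_Y^\ell=\frac n2\sum_l\big\{\ell\log(1+x_l)-\log(1+\ell x_l)\big\}\le C\ell^2\nu\delta s .
\]

\emph{The second layer.} Put $\xi_{tj}=(\bZ-\bY\bB')_{tj}$ and $a_{tj}=(\bY(\bB-\bB'))_{tj}$. With sums taken over the distinct positions read,
\[
L_Z=\exp\Big(\sum a_{tj}\xi_{tj}-v/2\Big),\qquad v=\sum a_{tj}^2 .
\]
Under $P_{\bB'}$ and given $\bY$, each newly read $\xi_{tj}$ is a fresh standard normal variable. So $\exp(\ell\sum a_{tj}\xi_{tj}-\ell^2v/2)$ has conditional mean one. On $\mathcal R_F$, at most $r$ entries were read in each column where $\bB-\bB'$ is nonzero. Hence on $\mathcal R_F\cap\mathcal E$,
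\[
v\le C(r\ell+d)\|\bB-\bB'\|_F^2=C(r\ell+d)\rho^2s .
\]
Combining the two layers gives
\[
\E'\big[(L_YL_Z)^\ell\,\mathbf 1_{\mathcal R_F\cap\mathcal E}\big]\le\exp\big\{C\ell^2(\nu\delta+r\ell\rho^2+\delta)s\big\}\le e^{\ell s},
\]
because $\nu\delta+r\ell\rho^2+\delta\le3/(C_2\ell)$ and $C_2$ is large. By H\"older's inequality,
\begin{equation}\label{eq:holder}
P_{\bB}(\mathcal R_F\cap\mathcal E)\le e^sP_{\bB'}(\mathcal R_F)^{1-1/\ell}.
\end{equation}

\emph{Averaging over $\bB$.} Let $Q(F)=\E P_{\bB}(\mathcal R_F)$, with the expectation taken over all $\bB$, regular or not. Then $\sum_FQ(F)\le1$. The event $F\subset\supp\bB$ has probability $\pi^s$. Given this event, $\bB'$ has the law of $\bB$ conditioned to vanish on $F$. So the conditional mean of $P_{\bB'}(\mathcal R_F)$ is at most $(1-\pi)^{-s}Q(F)\le e^sQ(F)$. There are at most $m^{2s}$ sets $F$. By \eqref{eq:holder} and two applications of Jensen's inequality, the probability in the lemma is at most
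\[
\pi^se^{2s}\sum_FQ(F)^{1-1/\ell}\le\pi^se^{2s}(m^{2s})^{1/\ell}\le(e^4\pi)^s\le e^{-s}.\qedhere
\]
\end{proof}

\subsubsection{Counting the stages}

We may assume $T\le p^4$, since otherwise both bounds hold. Cut the computation into stages of $h=ar$ steps, where the integer $a\ge1$ is chosen below. Call a variable \emph{heavy} in a stage if more than $r$ distinct entries of it are read in that stage, and \emph{light} otherwise. A stage has at most $a$ heavy variables.

Fix a seed, a stage and an initial state. Consider the rule that runs this stage and returns the first $s$ distinct printed pairs $(Y_i,Z_j)$ with $Z_j$ light, abstaining if there are fewer. Lemma~\ref{lem:local} applies to it. The distribution of $\bB$ and the notion of regularity are invariant under transposition, so the lemma also holds with the layers exchanged. The union bound over layers, stages and states costs $2p^4(2/e)^s=o(1)$.

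With probability at least $0.6$, $\bB$ is regular and the algorithm succeeds. Hence there is a successful run, with $\bB$ regular, in which every stage prints fewer than $s$ distinct edges with a light $Z$-endpoint and fewer than $s$ with a light $Y$-endpoint. We count the stages of this run.

\paragraph{Part (a).}
Take $a=\lfloor m/8\rfloor$. Suppose a stage prints the complete lists of $k$ variables of the $Y$-layer. These lists contain at least $kd/2$ edges. Apply \eqref{eq:mix} with $f$ the indicator of these variables and $W$ the set of heavy $Z$-variables. This gives
\[
kd/2\le s+\pi ka+C_0\sqrt{dka}\le s+kd/4+2C_0^2a .
\]
Since $s\ge p\ell$, it follows that $k\le8s/d$. At most one list is unfinished at the end of each stage. Therefore $m\le\lceil T/h\rceil(8s/d+1)$, and $\lceil T/h\rceil\ge md/(9s)\ge2$. We conclude that
\[
T\ge\frac{ar\,md}{18s}\ge\frac{cN^2}{\nu^3\ell^3s}.
\]

\paragraph{Part (b).}
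Take $a=\lceil\sqrt{s/\pi}\,\rceil$. By \eqref{eq:mix}, the number of edges with both endpoints heavy in a given stage is at most
\[
\pi a^2+C_0a\sqrt d\le4s+2C_0\sqrt{sm}\le5s .
\]
So a stage prints at most $7s$ distinct edges. The graph has at least $md/2$ edges, whence $\lceil T/h\rceil\ge md/(14s)\ge2$. We conclude that
\[
T\ge\frac{ar\,md}{28s}\ge\frac{rm}{28}\sqrt{\frac{md}s}\ge\frac{cN^{3/2}}{\nu^2\ell^{5/2}\sqrt s}.
\]
This completes the proof. \qed

\subsection{Proofs of technical lemmas}\label{sec:technical}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
By \eqref{eq:rip}, $\|(\bI-\tau\bS)_{WW}\|\le1-\mu$ whenever $|W|\le|V|+4k_0$. Let $\omega\in\mathcal K$ and $\|\zeta\|\le\mu D/8$, and put $\omega^+=\Psi(\omega-\tau\bS\omega+\zeta)$.

Suppose $\omega^+$ is nonzero on some $k_0+1$ coordinates outside $V$. On each of them, $(\bI-\tau\bS)(\omega-\omega^\circ)+\zeta$ exceeds $\kappa/2$ in magnitude. But its restriction to these coordinates has norm at most $2D$. Then $k_0+1\le16D^2/\kappa^2$, a contradiction.

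The vector $\Phi(\omega^\circ)$ is supported on $V$. Restricting to the union of $V$ and the supports of $\omega$ and $\omega^+$ gives
\[
\|\omega^+-\omega^\circ\|\le(1+\mu/2)\{(1-\mu)D+\|\zeta\|\}+\mu D/4\le D .
\]
So $\omega^+\in\mathcal K$. For $\omega,\omega'\in\mathcal K$, restrict to the union of the supports of $\omega$, $\omega'$, $\Phi(\omega)$ and $\Phi(\omega')$. This gives $\|\Phi(\omega)-\Phi(\omega')\|\le(1-\mu/2)\|\omega-\omega'\|$. The set $\mathcal K$ is closed, so Banach's theorem yields $\omega^\infty$. Each perturbation moves the next iterate by at most $2\epsilon$, and summing a geometric series completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Since $d\ge C_2\ell$, Chernoff's bound gives (i) with high probability. It also shows that the expected maximum degree is at most $3d$.

Seginer's theorem \cite{seginer} states that a matrix with independent, identically distributed, centered entries has expected spectral norm at most an absolute constant times the sum of its expected largest row norm and its expected largest column norm. Apply it to $\bB$ and to $\bA-\pi\mathbf 1\mathbf 1^T$. Markov's inequality then gives (ii) with probability at least $0.95$, for an absolute constant $C_0$.

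For (iii), condition on $\bA$ and on the signs outside row $i$. This fixes $\bTheta_{UU}$ and $\bTheta_{US}$, and leaves $z$ uniformly distributed. Suppose that $\bB$ with row $i$ deleted has norm at most $C_0\sqrt\delta$. This event is implied by (ii) and is determined by the conditioning. Then both matrices applied to $z$ in (iii) have norm at most $2C_0\sqrt\delta$. By Hoeffding's inequality, a given coordinate exceeds $1/2$ in magnitude with probability at most $2\exp\{-1/(32C_0^2\delta)\}\le2p^{-3}$. Take a union bound over coordinates and rows, and repeat the argument for $\bB^T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
We use the primal-dual witness construction of \cite{wain}. By symmetry it suffices to treat the row of $Y_i$. Use $S$, $z$ and $U$ as in Lemma~\ref{lem:regular}(iii), and put $b=\rho z$ and $\epsilon_n=\sqrt{\ell/n}$. Then $\epsilon_n\le\rho/\sqrt{C_1}$. We have $Y_i=\bZ_Sb+\varepsilon$, with $\varepsilon$ standard normal and independent of $\bZ$. Define
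\[
\bG=\bZ_S^T\bZ_S/n,\quad u=\bZ_S^T\varepsilon/n,\quad\hat b=b+\bG^{-1}u,\quad\hat\sigma^2=\|Y_i-\bZ_S\hat b\|^2/n .
\]
Since $\|\bSigma_{SS}-\bI\|\le C\delta$ and $d\ge\ell$, the following hold with high probability for all rows:
\begin{equation}\label{eq:events}
\begin{gathered}
\|\bG-\bI\|\le C(\delta+\sqrt{d/n})\le\tfrac12,\qquad|\hat\sigma^2-1|\le C(\epsilon_n+d/n),\\
\|u\|_\infty+\|\bG^{-1}u\|_\infty\le C\epsilon_n .
\end{gathered}
\end{equation}

\emph{A bound on $\bG^{-1}z$.} The Schur complement formula gives
\[
\bSigma_{SS}^{-1}=\bI-bb^T-\bTheta_{SU}\bTheta_{UU}^{-1}\bTheta_{US},
\]
so $\|\bSigma_{SS}^{-1}z\|_\infty\le1+2\delta+1/2\le2$. Fix $j\in S$, and put $S'=S\setminus\{j\}$ and $g=\bZ_{S'}\bG_{S'S'}^{-1}z_{S'}/n$. Block inversion gives $(\bG^{-1}z)_j=(\bG^{-1})_{jj}(z_j-Z_j^Tg)$. Write $Z_j=\bZ_{S'}\gamma+\xi$, where $\xi$ is independent of $\bZ_{S'}$ and has entries of variance at most $2$. Since $\bZ_{S'}^Tg=z_{S'}$,
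\[
z_j-Z_j^Tg=z_j-\gamma^Tz_{S'}-\xi^Tg=\frac{(\bSigma_{SS}^{-1}z)_j}{(\bSigma_{SS}^{-1})_{jj}}-\xi^Tg .
\]
The first term is at most $4$ in magnitude. With high probability, the second is at most $C\sqrt\ell\,\|g\|\le C\sqrt{d\ell/n}\le C$. Hence $\|\bG^{-1}z\|_\infty\le C$.

\emph{The restricted solution.} Let $w$ be the positive root of $\hat\sigma^2w^2+\phi\lambda(1+z^T\hat b)w=1$, and put
\[
v=w\hat b-\phi\lambda\bG^{-1}z,\qquad R=wY_i-\bZ_Sv .
\]
We have $|z^T\hat b|\le Cd\rho$ and $d/n\le d\rho\epsilon_n$. Therefore
\begin{equation}\label{eq:w}
|w-1|\le C\epsilon_n(1+d\rho)\le C(\rho+\delta)\le\tfrac12 .
\end{equation}
It follows that $\|v-wb\|_\infty\le C\epsilon_n\le\rho/4$. So $\sign(v)=z$ and $\min_j|v_j|\ge\rho/4$. Direct substitution gives
\[
\bZ_S^TR/n=\phi\lambda z,\qquad Y_i^TR/n=1/w-\phi\lambda .
\]
These are the optimality conditions for the row $(w,-v)$ restricted to the true support, with penalty $\phi\lambda$. That restricted problem is strictly convex. The conditions also give $\|R\|^2/n=1-\phi\lambda(w+\|v\|_1)\le1$.

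\emph{No false edges.} Take $\phi=1$. We have $\bX_U=-\bZ_S\bTheta_{SU}\bTheta_{UU}^{-1}+\bXi'$, where $\bXi'$ is independent of $(Y_i,\bZ_S)$ and has independent $\mathcal N(0,\bTheta_{UU}^{-1})$ rows. Hence
\[
\bX_U^TR/n=-\lambda\bTheta_{UU}^{-1}\bTheta_{US}z+\bXi'^TR/n .
\]
The first term is at most $\lambda/2$ in each coordinate. Given $R$, each coordinate of the second is centered Gaussian with variance at most $2/n$. With high probability they are all at most $4\epsilon_n<\lambda/2$ in magnitude. So $(w,-v)$, padded with zeros, satisfies the optimality conditions of \eqref{eq:accord}, and by uniqueness it is the row of $\hat\bOmega$. This proves support recovery. It also shows that, for each $\phi$, the restricted solution is the row of $\hat\bOmega^\phi$.

\emph{The remainder.} On this row, $\omega^\dagger=-(b+u-\phi\lambda z)$. Moreover,
\[
v-(b+u-\phi\lambda z)=(w-1)b+(w\bG^{-1}-\bI)u-\phi\lambda(\bG^{-1}-\bI)z .
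\]
By \eqref{eq:events} and \eqref{eq:w}, the squared norm of this vector is at most
\[
Cd\epsilon_n^2\Big(\rho^2+\delta^2+\frac dn\Big)
=C\,\frac{d\delta}n\Big(\frac\ell d+\ell\delta+\frac\ell\nu\Big)
\le C\,\frac{d\delta}n\Big(\frac2{C_2}+\frac1{C_1}\Big).
\]
Summing over the $m$ rows proves the lemma.
\end{proof}

\end{document}
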